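# The inverse problem for blips: every point process is a local limit of Wigner matrices with frozen entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checkerboard matrices are Wigner matrices in which some entries are frozen to constants. Chen, Lin, Miller and Yu used them to create clusters of eigenvalues, called blips, with prescribed positions and multiplicities. We ask which *laws* can be created when the frozen pattern is free.

Fix any entry distribution with mean $0$, variance $1$ and finite moments. We show that every point process on the line is a local limit, on the usual scale and at energies tending to the center of the semicircle, of real symmetric Wigner matrices in which about half of each row is set to zero. One half is sharp: if every row keeps $d+O(N^{2/3})$ random entries, with $d\ge(1/2+c)N$, then the only bulk limit is $\mathrm{Sine}_1$.

Using nonzero constants of slowly growing size, we prescribe the joint law of the magnified spectrum near any sequence of nonzero multiples of $N$. With bounded constants and no magnification, the blips of order $N$ are, up to scale, exactly the spectra of Gaussian matrices with separable covariance. Finally, the limit laws of the largest eigenvalue of symmetric matrices with independent centered Gaussian entries, of arbitrary variances, are exactly the nondecreasing convex images of a normal variable.

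**Contents.** 1. Introduction. 2. Gaussian Matrices with a Prescribed Spectrum. 3. Blips Inside the Bulk. 4. Blips of Order $N$. 5. The Largest Eigenvalues. Appendix A. Proof of Lemma 5.1. Appendix B. Proof of Theorem 1.3(ii).

## 1. Introduction

### 1.1. Background

The eigenvalues of a large real symmetric matrix with i.i.d. entries follow the semicircle law. On the scale of their spacing they form the $\mathrm{Sine}_1$ process of the Gaussian Orthogonal Ensemble (GOE). This local behavior persists for variance profiles bounded above and below [BEYY, AEK2], and for wide band matrices [ER].

Burkhardt et al. [B+] found that freezing entries creates a second kind of spectrum. In their checkerboard ensemble the entries with $i\equiv j \pmod k$ equal a constant. Then $k$ eigenvalues leave the bulk and fluctuate like those of a $k\times k$ *hollow* GOE matrix, that is, one with zero diagonal. Chen, Lin, Miller and Yu [CLMY] turned this into an inverse problem. By letting the constant depend on the residue class, they placed blips at prescribed multiples of $N$, such as the Fibonacci numbers, without taking a direct sum. They control positions and multiplicities, but the law that they obtain in a blip is always that of a hollow GOE.

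Many other laws are known to arise from matrices with independent entries. Examples are the non-universal laws of outliers [CDF, KY], studied for inhomogeneous matrices in [BCH, GHLZ], the $\beta$-ensembles [DE], the laws between Gumbel and Tracy–Widom [Jo], and the limits at the origin created by zero blocks [EK]. These works start from a model and compute its limit. We go in the other direction and determine the set of all possible limits.

### 1.2. Frozen Wigner Ensembles

Throughout, $\nu$ is a fixed law on $\mathbb R$ with mean $0$, variance $1$ and finite moments of all orders.

**Definition 1.1.** A **frozen Wigner matrix** is a real symmetric matrix in which a deterministic set of positions carries deterministic values, and the remaining entries on and above the diagonal are i.i.d. with law $\nu$. For a simple graph $\Gamma$, we write $X_\Gamma$ for the matrix that is random on the edges of $\Gamma$ and frozen to zero elsewhere.

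For example, the complete bipartite graph $K_{3,2}$ with one extra edge gives

$$X_\Gamma=\begin{pmatrix}0&a_{12}&0&a_{14}&a_{15}\\ a_{12}&0&0&a_{24}&a_{25}\\ 0&0&0&a_{34}&a_{35}\\ a_{14}&a_{24}&a_{34}&0&0\\ a_{15}&a_{25}&a_{35}&0&0\end{pmatrix}.$$

The graph $K_{n,n}$ gives the checkerboard with $k=2$ and constant $0$.

**Definition 1.2.** A finite Gaussian matrix is **separable** if it has the law of

$$B_0+\sum_{l=1}^L \xi_l\,(u_lv_l^T+v_lu_l^T),\tag{1.1}$$

where $B_0=B_0^T$ and the real vectors $u_l,v_l$ are deterministic, and the $\xi_l$ are i.i.d. standard normal.

The name is borrowed from quantum states [We]. Every symmetric Gaussian matrix with independent entries, such as the hollow GOE, is separable.

We list eigenvalues in decreasing order and write $[B]=\sum_i\delta_{\lambda_i(B)}$. A *point process* is a random locally finite multiset in $\mathbb R$. The symbol $\Rightarrow$ denotes convergence in law, in the vague topology for point processes. Let $\rho(E)=\sqrt{4-E^2}/(2\pi)$ be the semicircle density, with Stieltjes transform $m_{sc}$. If $\Gamma$ has $N$ vertices and degrees close to $d$, its local process at the energy $E\in(-2,2)$ is

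$$\mathrm{Loc}(\Gamma,d,E)=\Big[N\rho(E)\big(X_\Gamma/\sqrt d-E\big)\Big].$$

### 1.3. Results

Our main theorem says that, at the density of the $2$-checkerboard, the set of local limits jumps from a single process to all processes.

**Theorem 1.3.**

(i) *For every point process $\Pi$ there are graphs $\Gamma_N$ on $N$ vertices, with all degrees $N/2+O(N^{2/3})$, and energies $E_N\to0$, such that*
$$\mathrm{Loc}(\Gamma_N,N/2,E_N)\Rightarrow\Pi .$$
*Each $\Gamma_N$ is a complete bipartite graph with $N^{o(1)}$ added edges, and $X_{\Gamma_N}/\sqrt{N/2}$ obeys the semicircle law.*

(ii) *Suppose that all degrees of $\Gamma_N$ are $d_N+O(N^{2/3})$, where $d_N\ge(1/2+c)N$ for a fixed $c>0$. Then $\mathrm{Loc}(\Gamma_N,d_N,E_N)\Rightarrow\mathrm{Sine}_1$ whenever $E_N$ converges to a point of $(-2,2)$.*

Thus zeros and i.i.d. signs suffice to produce the primes, a Poisson process, or the complex and quaternionic sine processes. Part (ii) is the expected behavior, and its proof follows known lines. We need it to see that (i) is sharp.

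Proofs of universality usually begin with an optimal local semicircle law. With slightly smaller degrees, we can keep that law as well.

**Theorem 1.4.** *For every point process $\Pi$ there are graphs $\Gamma_N$ with all degrees $(1+o(1))d_N$, where $d_N=N^{1-o(1)}$, and energies $E_N\to0$, such that $\mathrm{Loc}(\Gamma_N,d_N,E_N)\Rightarrow\Pi$ and the following holds. For each $\alpha>0$, with probability tending to one,*

$$\Big|\tfrac1N\operatorname{Tr}\big(X_{\Gamma_N}/\sqrt{d_N}-z\big)^{-1}-m_{sc}(z)\Big|\le\frac{N^\alpha}{N\operatorname{Im}z}\quad\text{for all }|z|\le10,\ \operatorname{Im}z\ge N^{-1+\alpha}.\tag{1.2}$$

We next return to the blips of order $N$ studied in [CLMY]. We can prescribe their laws, and also the dependence between different blips.

**Theorem 1.5.** *Let $w_1,w_2,\dots$ be distinct nonzero reals, and let $\Pi_1,\Pi_2,\dots$ be point processes with any joint law. There are $N\times N$ frozen Wigner matrices $H_N$ and numbers $\varepsilon_N>0$ such that*
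$$\big[(H_N-w_aN)/\varepsilon_N\big]\Rightarrow\Pi_a\qquad\text{jointly in }a.$$
*The frozen entries lie in a corner of side $o(N)$ and have size at most $N^{o(1)}$. With probability tending to one, every eigenvalue is within $N^{1/2+o(1)}$ of $0$ or of some $w_aN$.*

The blip theorems of [B+, CLMY] have bounded constants and no magnification. In that regime the answer is much more rigid.

**Theorem 1.6.** *Let $H_N$ be frozen Wigner matrices with uniformly bounded frozen values, and let $|E_N|\ge cN$ with $c>0$. Every subsequence has a further subsequence along which $[H_N-E_N]\Rightarrow[B]$, where $B$ is a separable Gaussian matrix, possibly empty. Conversely, if $B$ is separable, then $[\varepsilon B]$ is such a limit for all small $\varepsilon>0$.*

At the top of the spectrum there is a different obstruction, because $\lambda_1$ is a convex function of the entries. For Gaussian entries it is the only one. Below, $\xi$ is standard normal.

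**Theorem 1.7.**

(i) *A law on $\mathbb R$ is a limit of $(\lambda_1(H_n)-E_n)/\varepsilon_n$, for some $E_n\in\mathbb R$, $\varepsilon_n>0$ and symmetric matrices $H_n$ with independent centered Gaussian entries of arbitrary variances, if and only if it is the law of $\varphi(\xi)$ with $\varphi$ convex and nondecreasing.*

(ii) *Let $B$ be a real symmetric $k\times k$ Gaussian matrix with any mean and covariance. There are frozen Wigner matrices whose $k$ largest eigenvalues, after a common shift and scaling, converge in law to those of $B$.*

Necessity in (i) is a well-known consequence of Ehrhard's inequality [Eh]; the new part is sufficiency. For instance, every Pareto law occurs, while no nondegenerate law that is bounded above does.

**Remark 1.8.** The constructions use diagonal arguments and give no rates. They also create auxiliary eigenvalues, which are far from the window on its own scale but not macroscopically far. In Theorems 1.3(i) and 1.4 we control one window, near the origin. The graphs of Theorem 1.4 are disconnected.

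The main difficulty is to make many eigenvalues move together. Changing one entry is a perturbation of rank at most two, and first-order perturbation theory gives only separable matrices. For these,
$$\operatorname{Var}(\operatorname{Tr}B)\le\mathbb E\|B-B_0\|_{HS}^2\le\mathbb E\operatorname{Tr}B^2,$$
which already excludes the spectrum $(\xi,\xi)$.

We get around this by using the rank of a generic linear system as a majority vote. A random number of unknowns is switched on. According to whether they outnumber the equations, one of two whole blocks of the matrix is expelled from the window. This makes the set of limit laws convex. Since that set is closed and contains all deterministic configurations, it contains everything. Simulating one matrix in a spectral window of a larger one is familiar from the perturbation gadgets of quantum complexity theory; see [CMP].

In §2 we build the majority vote for Gaussian matrices. In §3 we transfer it to graphs, proving Theorems 1.3(i) and 1.4. Theorems 1.5 and 1.6 are proved in §4, and Theorem 1.7 in §5. The appendices contain an edge estimate and the proof of Theorem 1.3(ii).

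## 2. Gaussian Matrices with a Prescribed Spectrum

### 2.1. Preliminaries

We metrize the vague topology by $\sum_l2^{-l}\min(1,|\mu(f_l)-\mu'(f_l)|)$, for a suitable sequence $f_l\in C_c(\mathbb R)$. Two point processes are *close* if their laws are close in the corresponding Prokhorov metric. An arbitrary change outside $(-R,R)$ moves a process by an amount that tends to zero, uniformly, as $R\to\infty$.

To construct a convergent sequence, it suffices to find for each tolerance a sequence that is eventually within that tolerance. One then lets the tolerance decrease slowly. We use this diagonal argument without further comment. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability.

**Lemma 2.1.** *Consider a sequence of random symmetric matrices*
$$H=\begin{pmatrix}P&Q^T\\Q&K\end{pmatrix},$$
*where $P$ has fixed size $p$. Suppose that $\|K^{-1}\|+\|K^{-1}Q\|=o_P(1)$ and that $S=P-Q^TK^{-1}Q$ is tight. Then $p$ eigenvalues of $H$ are within $o_P(1)$ of those of $S$, and the smallest modulus of the others tends to infinity in probability. If $K$ is negative definite, these $p$ eigenvalues are the largest.*

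*Proof.* We have $\|(K-\mathrm i)^{-1}Q\|\le\|K^{-1}Q\|$, and
$$Q^T\big((K-\mathrm i)^{-1}-K^{-1}\big)Q=\mathrm i\,Q^TK^{-1}(K-\mathrm i)^{-1}Q=o_P(1).$$
Block inversion therefore gives $(H-\mathrm i)^{-1}=(S-\mathrm i)^{-1}\oplus0+o_P(1)$ in norm. Both matrices are normal. Comparing their spectral projections around the nonzero eigenvalues of the second one proves the first claim. The last claim follows from the interlacing inequality $\lambda_{p+1}(H)\le\lambda_1(K)$. $\square$

### 2.2. A majority vote

Let $\mathcal G$ be the class of finite symmetric matrices with independent Gaussian entries on and above the diagonal, centered off the diagonal. Variance zero is allowed. Let $\mathcal G_h\subset\mathcal G$ consist of those with deterministic diagonal.

**Lemma 2.2.** *Let $B,B'\in\mathcal G_h$ and $0<q<1$. The mixture $q\,\mathrm{Law}[B]+(1-q)\,\mathrm{Law}[B']$ is a limit of laws of $[H]$ with $H\in\mathcal G_h$.*

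*Proof.* **Step 1: the matrix.** Take $B,B'$ independent, on index sets $\mathcal P,\mathcal P'$ of sizes $p,p'$. Add index sets $I,J$ of sizes $n>j$. Join these sets by independent standard Gaussian matrices
$$Y\in\mathbb R^{J\times\mathcal P},\qquad C\in\mathbb R^{I\times J},\qquad Y'\in\mathbb R^{I\times\mathcal P'}.$$
To each $i\in I$ attach a path with $2L$ edges. These carry independent standard Gaussian weights $g_{i,1},\dots,g_{i,2L}$, numbered starting from $i$. Put the diagonal entry $1$ at the far end of each path, and $0$ at all other new vertices.

Let $K$ be the resulting matrix on $I$, $J$ and the paths. Let $Q$ be its coupling to $\mathcal P\cup\mathcal P'$, formed by $Y$ and $Y'$. Eliminating a path from its far end leaves at $i$ the diagonal entry
$$V_i=\prod_{l=1}^L g_{i,2l-1}^2\big/g_{i,2l}^2>0 .$$
Put $V=\operatorname{diag}(V_i)$, and let the columns of $U$ be an orthonormal basis of $\ker C^T$. Almost surely $K$ is invertible, and the $I\cup J$ block of $K^{-1}$ is
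$$\begin{pmatrix}V&C\\C^T&0\end{pmatrix}^{-1}=\begin{pmatrix}U(U^TVU)^{-1}U^T&T\\T^T&-(C^TV^{-1}C)^{-1}\end{pmatrix},\qquad T=V^{-1}C(C^TV^{-1}C)^{-1}.$$

For every $t$, the matrix
$$H_t=\begin{pmatrix}B\oplus B'&tQ^T\\tQ&t^2K\end{pmatrix}$$
lies in $\mathcal G_h$. By Lemma 2.1, $[H_t]\Rightarrow[S]$ as $t\to\infty$, where
$$S=\begin{pmatrix}B+\Sigma&-Y^TT^TY'\\-Y'^TTY&B'-\Sigma'\end{pmatrix},\qquad\begin{aligned}\Sigma&=Y^T(C^TV^{-1}C)^{-1}Y,\\ \Sigma'&=Y'^TU(U^TVU)^{-1}U^TY'.\end{aligned}$$

For fixed $C$, the matrix $T$ is bounded uniformly in $V$. Indeed, let $C_A$ denote the rows of $C$ indexed by $A\subset I$. By Cramer's rule and the Cauchy–Binet formula, $T^Ty$ is a convex combination of the vectors $C_A^{-1}y_A$ with $|A|=j$. The weights are proportional to $(\det C_A)^2\prod_{i\in A}V_i^{-1}$. This is a classical fact about least squares; see [BT].

**Step 2: the vote.** Each $\log V_i$ is a sum of $L$ i.i.d. symmetric nondegenerate variables of finite variance. As $L\to\infty$, the $V_i$ therefore converge in law to independent variables equal to $0$ or $\infty$ with probability $1/2$ each. Realize this convergence almost surely, independently of the other matrices, and put $I_0=\{i:V_i\to0\}$. Almost surely, all square submatrices of $(C,Y')$ and of $(C^T,Y)$ are invertible.

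*Suppose that $|I_0|\ge j+p'$.* Then $C_{I_0}$ has full column rank. Hence the least eigenvalue of $C^TV^{-1}C$ tends to infinity, and $\Sigma\to0$. On the other hand,
$$x^T\Sigma'x=\max_{C^Tu=0}\big(2u^TY'x-u^TVu\big).$$
For a unit vector $x$ and $\tau>0$, there is a vector $u$ supported on $I_0$ with $C^Tu=0$, $Y'^Tu=\tau x$ and $|u|=O(\tau)$. Thus $x^T\Sigma'x\ge2\tau-o(1)$ uniformly in $x$. As $\tau$ is arbitrary, the least eigenvalue of $\Sigma'$ tends to infinity. Lemma 2.1 gives $[S]\to[B]$.

*Suppose that $|I_0|\le j-p$.* No nonzero vector of $\ker C^T$ is supported on $I_0$. Hence the least eigenvalue of $U^TVU$ tends to infinity, and $\Sigma'\to0$. Now
$$x^T\Sigma x=\max_{v}\big(2v^TYx-(Cv)^TV^{-1}Cv\big),$$
and we can solve $C_{I_0}v=0$, $Y^Tv=\tau x$ with $|v|=O(\tau)$. So the least eigenvalue of $\Sigma$ tends to infinity, and $[S]\to[B']$.

**Step 3: the odds.** The number $|I_0|$ is $\mathrm{Binomial}(n,1/2)$ and is independent of $B,B'$. Choose $j=j(n)$ so that $\mathbb P(|I_0|\ge j)\to q$ as $n\to\infty$. The two cases above then have probabilities tending to $q$ and $1-q$. $\square$

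**Proposition 2.3.** *For every point process $\Pi$ there are $B_l\in\mathcal G_h$ with $[B_l]\Rightarrow\Pi$.*

*Proof.* Let $\mathcal L$ be the closure of $\{\mathrm{Law}[B]:B\in\mathcal G_h\}$. It is convex by Lemma 2.2. Diagonal matrices show that it contains the point mass at each finite configuration. Finite configurations are vaguely dense, so finite mixtures of these point masses are dense among all laws. $\square$

### 2.3. Removing the means

**Lemma 2.4.** *Let $B\in\mathcal G$ have size $m$. There are centered matrices $H_R\in\mathcal G$ such that, as $R\to\infty$, the $m$ largest eigenvalues of $H_R-R$ converge in law to those of $B$, and the others tend to $-\infty$. If $B\in\mathcal G_h$, then $H_R$ is hollow.*

*Proof.* Write $B=\operatorname{diag}(b_a)+B^\circ$ with $B^\circ$ centered. Start from $2B^\circ$, and attach $R^4$ new leaves to each vertex $a$, by edges of variance $(R+b_a)^2/R^4$. Let $D_a=R+b_a+o_P(1)$ be the Euclidean norm of these edge weights, and put $D=\operatorname{diag}(D_a)$. The resulting matrix is orthogonally equivalent to
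$$\begin{pmatrix}2B^\circ&D\\D&0\end{pmatrix}\oplus0,\qquad\text{and hence to}\qquad\begin{pmatrix}B^\circ+D&B^\circ\\B^\circ&B^\circ-D\end{pmatrix}\oplus0.$$
Subtract $R$ and apply Lemma 2.1. $\square$

**Corollary 2.5.** *For every point process $\Pi$ there are hollow matrices $B_l\in\mathcal G$ and numbers $R_l\to\infty$ with $[B_l-R_l]\Rightarrow\Pi$.*

## 3. Blips Inside the Bulk

We now replace arbitrary Gaussian variances by zeros and copies of $\nu$. An unbalanced bipartite graph has null vectors, and a few added edges couple them. The broadening of null vectors into a small Gaussian ensemble is known in the physics literature [KMRS]. Here we must also control each variance of that ensemble.

### 3.1. Null vectors

**Lemma 3.1.** *Let*
$$H=\begin{pmatrix}Z&Y\\Y^T&0\end{pmatrix},$$
*where $Y$ has full column rank with probability tending to one, and let $F$ be the pseudo-inverse of $YY^T$. Let $\Psi$ have a fixed number of orthonormal columns in $\ker Y^T$. Suppose that $Z$ annihilates their orthogonal complement $\mathcal N$ in $\ker Y^T$. If*
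$$\varepsilon^2\|F\|+\varepsilon\|F^{1/2}ZF^{1/2}\|+\|F^{1/2}Z\Psi\|=o_P(1)\tag{3.1}$$
*and $\Psi^TZ\Psi/\varepsilon\Rightarrow B$, then $[H/\varepsilon]-(\dim\mathcal N)\delta_0\Rightarrow[B]$.*

*Proof.* Discard $\mathcal N$, which lies in $\ker H$. Write $Y=U\Delta O^T$ for the thin singular value decomposition. In the basis formed by the columns of $\Psi$, $U$ and $O$, the matrix $H/\varepsilon$ has the form in Lemma 2.1, with $P=\Psi^TZ\Psi/\varepsilon$ and
$$Q=\frac1\varepsilon\begin{pmatrix}U^TZ\Psi\\0\end{pmatrix},\qquad K^{-1}=\varepsilon\begin{pmatrix}0&\Delta^{-1}\\\Delta^{-1}&-\Delta^{-1}U^TZU\Delta^{-1}\end{pmatrix}.$$
Thus $Q^TK^{-1}Q=0$, and (3.1) gives the other hypotheses. $\square$

We write $A\prec A'$ if $\mathbb P(|A|>n^\alpha A')\le n^{-D}$ for all $\alpha,D>0$ and large $n$, where $n$ is the dimension. We use three known facts. In the first two, $Y$ is an $n\times n$ matrix with i.i.d. entries of law $\nu$.

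- **(F1)** [RV, Theorem 1.1] We have $\|Y^{-1}\|=O_P(\sqrt n)$.
- **(F2)** [AEK1, Theorem 1.1] Let $G$ be the resolvent of $n^{-1/2}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, and fix $\gamma>0$. For $|z|\le10$ and $\eta=\operatorname{Im}z\ge n^{-1+\gamma}$,
$$\max_{i,j}|G_{ij}-m_{sc}\delta_{ij}|\prec(n\eta)^{-1/2},\qquad \operatorname{Tr}G-2n\,m_{sc}\prec\eta^{-1}.$$
- **(F3)** [BS, Lemma B.26] If $y$ has i.i.d. coordinates of law $\nu$ and $A$ is deterministic, then $\mathbb E|y^TAy-\operatorname{Tr}A|^{2q}\le C_q\|A\|_{HS}^{2q}$ for $q\ge1$.

**Lemma 3.2.** *Fix $c>0$. Let $Y$ be $(n+r)\times n$ with i.i.d. entries of law $\nu$, where $r\ge n^c$. With probability $1-O(n^{-D})$ for every $D$, it has full column rank and*
$$\operatorname{Tr}(Y^TY)^{-1}=(1+o(1))\,n/r.$$

*Proof.* The squared distance from a column $y$ to the span of the other columns is $y^TAy$, where $A$ is an independent projection of rank at least $r+1$. By (F3) and a union bound, all these squared distances equal the corresponding ranks up to a factor $1+O(r^{-1/4})$. They are then positive, so the columns are independent and all the ranks equal $r+1$. The reciprocals of the squared distances are the diagonal entries of $(Y^TY)^{-1}$. $\square$

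### 3.2. Simulating a variance profile

Let $B\in\mathcal G$ be hollow, of size $m$, with variances $s_{ab}$. Fix $0<\gamma<1/10$ and a sequence $\varepsilon\asymp n^{-1/2-\gamma}$.

Take $m$ disjoint copies of $K_{n+1,n}$. For each $a<b$, choose a set $T_{ab}$ of size $\lfloor n^\gamma\rfloor$ in the larger side of copy $a$. Choose also a set $T_{ba}$ of size $\lfloor s_{ab}\varepsilon^2n^{2-\gamma}\rfloor$ in the larger side of copy $b$. Add all edges between $T_{ab}$ and $T_{ba}$, and call the resulting graph $\Gamma^{(n)}$.

**Lemma 3.3.** *We have $[X_{\Gamma^{(n)}}/\varepsilon]\Rightarrow[B]$.*

*Proof.* We apply Lemma 3.1 with $Y=Y_1\oplus\dots\oplus Y_m$, where $Y_a$ is the block of copy $a$. The matrix $Z$ carries the $O(n^{1-2\gamma})$ added edges. By (F1), applied to a square submatrix of each $Y_a$, the column rank is full with probability tending to one, and $\|F\|=O_P(n)$. Let $\psi_a$ be a unit null vector of $Y_a^T$, and put $\Psi=(\psi_1,\dots,\psi_m)$. Then $\mathcal N=0$.

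Add a column to $Y_a$ and apply (F2) at $z=\mathrm i\eta$, with $\eta=n^{-1+\gamma/2}$. Removing the added vertex $k$ changes $G_{ii}$ by $G_{ik}^2/G_{kk}=o(1)$. Put $\tau=(n+1)\eta^2$. With probability tending to one, we obtain
$$\big((Y_aY_a^T+\tau)^{-1}\big)_{ii}\le2n^{-\gamma/2}\quad\text{for all }i.$$
By the spectral theorem,
$$\max_i\psi_a(i)^2\le4n^{-1+\gamma/2},\qquad\max_iF_{ii}\le2n^{-\gamma/2}(1+\tau\|F\|)=O_P(n^{\gamma/2}).\tag{3.2}$$
Taking expectations over $Z$ alone and summing over its edges gives
$$\mathbb E_Z\|F^{1/2}ZF^{1/2}\|_{HS}^2=O_P(n^{1-\gamma}),\qquad\mathbb E_Z\|F^{1/2}Z\Psi\|_{HS}^2=O_P(n^{-\gamma}).$$
This proves (3.1).

The numbers $\psi_a(i)^2$ are exchangeable and sum to one. Condition on their multiset. For a deterministic set $T$, the sum $\sum_{i\in T}\psi_a(i)^2$ then has mean $|T|/(n+1)$. Its variance is at most this mean times $\max_i\psi_a(i)^2$. By (3.2), the sum is $(1+o_P(1))|T|/n$ when $|T|\ge\lfloor n^\gamma\rfloor$.

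Given $Y$, the entries $\psi_a^TZ\psi_b/\varepsilon$ with $a<b$ are therefore independent, with variances $s_{ab}+o_P(1)$. Each is a weighted sum of i.i.d. variables whose largest weight tends to zero, by (3.2). The diagonal entries vanish. The central limit theorem gives $\Psi^TZ\Psi/\varepsilon\Rightarrow B$. $\square$

*Proof of Theorem 1.4.* By Corollary 2.5, choose a hollow $B$ of size $m$ and a large $R$ with $[B-R]$ close to $\Pi$. Fix a small $\gamma$, and put
$$M=\lfloor N^{\gamma/(1+\gamma)}\rfloor,\qquad n=\lfloor N/(2M)\rfloor-M,\qquad\varepsilon=\pi\sqrt n/N.$$
Then $M\asymp n^\gamma$ and $\varepsilon\asymp n^{-1/2-\gamma}$. Let $\Gamma_N$ be the disjoint union of $\Gamma^{(n)}$ and $M-m$ graphs $K_{n+r,n}$. Since $N-2Mn=2M^2+O(M)$, we can choose their imbalances $r\in[M,3M]$ so that there are exactly $N$ vertices. All degrees are $(1+o(1))n$.

By Lemma 3.2, with probability tending to one, all nonzero eigenvalues of the extra components have modulus at least $\sqrt{M/(2n)}\gg\varepsilon$. Put $E_N=R\varepsilon/\sqrt n$. By Lemma 3.3, $\mathrm{Loc}(\Gamma_N,n,E_N)$ converges to $[B-R]$, apart from points at $-R+o(1)$. It is thus eventually close to $\Pi$.

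Removing the added edges is a perturbation of rank $O(n^\gamma)$. Deleting $O(M^2)$ vertices then leaves $M$ copies of $K_{n,n}$. Each rank-one change or deletion moves the trace of the resolvent by $O(1/\operatorname{Im}z)$. Now (F2), applied to each copy on a fine grid of $z$, gives (1.2) with $\alpha=3\gamma$. In the diagonal argument we also let $\gamma\to0$. $\square$

### 3.3. Embedding in a 2-checkerboard

Let $\Gamma_0$ be a fixed graph on $m$ vertices. Form $\Gamma$ by drawing $\Gamma_0$ on $m$ vertices of the larger side of $K_{n+r,n}$.

**Lemma 3.4.** *If $r\asymp\sqrt n$, then $[(n/r)X_\Gamma]-(r-m)\delta_0\Rightarrow[X_{\Gamma_0}]$.*

*Proof.* Let $Y$ be the bipartite block, and let $J$ be the inclusion of the $m$ chosen coordinates. Then $Z=JX_{\Gamma_0}J^T$. Let $P_0$ project onto $\ker Y^T$, and set
$$\Theta=J^TP_0J,\qquad\Psi=P_0J\Theta^{-1/2}.$$
Null vectors orthogonal to $\Psi$ vanish on the chosen coordinates, so $Z$ annihilates them. Moreover,
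$$\Psi^TZ\Psi=\Theta^{1/2}X_{\Gamma_0}\Theta^{1/2}.$$

We claim that $\Theta=(r/n)(I+o_P(1))$. Let $Y_1$ consist of the $m$ chosen rows of $Y$ and $Y_2$ of the others, and put $A=(Y_2^TY_2)^{-1}$. The Woodbury identity gives
$$\Theta=(I+Y_1AY_1^T)^{-1}.$$
By Lemma 3.2, $\operatorname{Tr}A=(1+o_P(1))n/r$. In view of (F3), the claim follows if $\|A\|_{HS}=o_P(n/r)$.

Let $y$ be a row of $Y_1$. Applying Lemma 3.2 to $Y_2$ with and without this row, we find
$$\frac{y^TA^2y}{1+y^TAy}=\operatorname{Tr}A-\operatorname{Tr}(Y_2^TY_2+yy^T)^{-1}=o_P(n/r).$$
As $y^TAy=O_P(n/r)$, this gives $y^TA^2y=o_P(n^2/r^2)$. By (F3) and the Paley–Zygmund inequality, the event $y^TA^2y\ge\frac12\|A\|_{HS}^2$ has probability bounded below, given $A$. Hence $\|A\|_{HS}=o_P(n/r)$, and the claim is proved.

Finally, $\operatorname{Tr}F=O_P(n/r)$ and the rows of $Y$ are exchangeable. Thus $\|F^{1/2}J\|^2=O_P(1/r)$. So (3.1) holds with $\varepsilon=r/n$, and Lemma 3.1 applies. $\square$

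*Proof of Theorem 1.3(i).* By Corollary 2.5 and Lemma 3.3, there are a finite graph $\Gamma_0$, a number $h>0$ and a large $R$ such that $[X_{\Gamma_0}/h-R]$ is close to $\Pi$. Write $N=2n+r$ with $r=(1+o(1))\pi\sqrt n/(2h)$, and form $\Gamma$ as above. Then
$$\frac{hr}{n}=(1+o(1))\frac{\pi\sqrt{N/2}}{N}.$$
Put $E_N=Rhr/(n\sqrt{N/2})$. By Lemma 3.4, $\mathrm{Loc}(\Gamma,N/2,E_N)$ converges to $[X_{\Gamma_0}/h-R]$, apart from points at $-R+o(1)$.

For fixed $\Gamma_0$ and $h$, the degrees are $N/2+O(\sqrt N)$. Deleting $O(\sqrt N)$ vertices leaves a balanced complete bipartite graph, so the semicircle law follows from (F2) and interlacing. $\square$

## 4. Blips of Order $N$

Write a frozen Wigner matrix as $H=A+X$, where $A=\mathbb EH$. Latała's bound [La] for matrices with independent centered entries and bounded fourth moments, applied to the two triangles, gives $\|X\|=O_P(\sqrt N)$.

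We also need the following fact. For deterministic unit vectors $u,v$ and a deterministic matrix $R$ with $\|R\|=O(1/N)$,
$$\mathbb E\,u^TXRXv=O(1),\qquad\operatorname{Var}(u^TXRXv)=O(1/N).\tag{4.1}$$
Indeed, the linear map from the free entries to $Xu$ has norm at most $\sqrt2$. So $u^TXRXv$ is a quadratic form in the free entries, of rank at most $N$ and norm at most $2\|R\|$. Now (F3) applies.

### 4.1. Realizing separable matrices

Let $W$ be a diagonal matrix with nonzero diagonal entries, and let $B$ have the same size. For a diagonal value $w$ of $W$, let $B_w$ be the principal submatrix of $B$ on the indices where $W$ equals $w$.

**Proposition 4.1.** *Let $B$ be separable and $0<\delta<1$. For every small $\varepsilon>0$ there are frozen Wigner matrices $H_N$, with bounded frozen values confined to a corner of side at most $\delta N$, such that*
$$[H_N-wN]\Rightarrow[\varepsilon B_w]\qquad\text{jointly in }w.$$
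*All eigenvalues are within $O_P(\sqrt N)$ of $0$ or of some $wN$. If $W=I$, the blip consists of the largest eigenvalues.*

*Proof.* Write $B$ as in (1.1), with size $m$, and put $\alpha^2=\sqrt2\,\varepsilon$. Let $f_{2l-1}=\alpha u_l$ and $f_{2l}=\alpha v_l$. For small $\varepsilon$, we can add $m$ vectors to obtain $f_1,\dots,f_q$ with $\sum_cf_cf_c^T=I$.

Choose disjoint sets of indices $C_1,\dots,C_q$, each of size $n$, where $n$ is a power of two with $\delta N/(2q)<n\le\delta N/q$. Their union is the corner. Let $V$ be the $N\times m$ matrix whose $i$th row is $f_c^T/\sqrt n$ for $i\in C_c$, and zero outside the corner. Then $V^TV=I$.

Let $M=NW+M_0$. Here $M_0$ is a bounded symmetric matrix, block diagonal with respect to the values $w$, which we choose below.

Take a Hadamard matrix $\mathsf H$ of order $n/2$ and put
$$\mathsf S=\begin{pmatrix}\mathsf H&-\mathsf H\\-\mathsf H&\mathsf H\end{pmatrix}.$$
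This sign matrix has zero row and column sums and norm $\sqrt{2n}$. Obtain $A$ from $VMV^T$ by multiplying each block $C_{2l-1}\times C_{2l}$, for $l\le L$, entrywise by $1+\mathsf S_{ij}$. Treat the transposed blocks symmetrically. Then
$$A=VMV^T+A',\qquad A'V=0,\qquad\|A'\|=O(\sqrt N).$$

Declare free all positions outside the corner, and the positions in these blocks where $\mathsf S_{ij}=-1$. The matrix $A$ vanishes there. Freeze all other positions at the values of $A$, which are bounded. Weyl's inequality gives the rough location of the eigenvalues. Each special block has $n^2/2$ free positions, so the central limit theorem gives
$$V^TXV\Rightarrow\varepsilon(B-B_0).$$

Fix $w$, and decompose $H_N-wN$ as in Lemma 2.1, with $P$ acting on the corresponding columns $V_w$ of $V$. Then $P=(M_0)_w+V_w^TXV_w$ and $\|Q\|=O_P(\sqrt N)$. Also $K=K_0+O_P(\sqrt N)$, where $K_0$ is the restriction of $N(VWV^T-w)$ and $\|K_0^{-1}\|=O(1/N)$. Extending $K_0^{-1}$ by zero and using (4.1), we get
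$$Q^TK^{-1}Q=V_w^TXK_0^{-1}XV_w+O_P(N^{-1/2})=D_{N,w}+o_P(1).$$
The matrix $D_{N,w}$ is deterministic, bounded and independent of $M_0$. Choose $(M_0)_w=\varepsilon(B_0)_w+D_{N,w}$ and apply Lemma 2.1. When $W=I$, the matrix $K$ is negative definite with probability tending to one. $\square$

*Proof of Theorem 1.5.* Fix large $s$ and $R$. Restrict each of $\Pi_1,\dots,\Pi_s$ to $[-R,R]$, translate the $a$th by $3aR$, and take the union. By Proposition 2.3, this union is approximated arbitrarily well by $[B]$ with $B\in\mathcal G_h$. Then $([B-3aR])_{a\le s}$ is jointly close to $(\Pi_a)_{a\le s}$.

Form the $s\times s$ block matrix whose $(a,b)$ block is $B-3aR\,\delta_{ab}I$, using the same sample of $B$ in every block. It is separable, as one sees by stacking $s$ copies of each $u_l$ and $v_l$. Apply Proposition 4.1 with $W=\operatorname{diag}(w_1,\dots,w_s)\otimes I$. In the diagonal argument, let $s\to\infty$ and $\delta\to0$. $\square$

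### 4.2. Only separable matrices occur

*Proof of Theorem 1.6.* The converse statement is Proposition 4.1 with $W=I$. We prove the direct statement.

Since $\operatorname{Tr}A^2=O(N^2)$, only boundedly many eigenvalues $a$ of $A$ lie within $cN/2$ of $E_N$. The equation $av=Av$ shows that their unit eigenvectors have coordinates $O(N^{-1/2})$.

Pass to a subsequence on which the number of these eigenvalues is constant and each $a-E_N$ converges in $[-\infty,\infty]$. Let the columns of $V$ be the eigenvectors with a finite limit. Let $\mathcal V_1$ be the span of those with an infinite limit, and $\mathcal V_2$ the span of all remaining eigenvectors of $A$.

Decompose $H_N-E_N$ as in Lemma 2.1, with $P$ acting on the range of $V$. On $\mathcal V_1\oplus\mathcal V_2$, put $D=|A-E_N|^{-1/2}$. This is $o(1)$ on $\mathcal V_1$ and $O(N^{-1/2})$ on $\mathcal V_2$. The compression of $X$ to a deterministic space of bounded dimension is $O_P(1)$. Hence $\|DXD\|=o_P(1)$, and
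$$K^{-1}=D\big(\operatorname{sign}(A-E_N)+o_P(1)\big)D.$$
Likewise $DQ=O_P(1)$, and its $\mathcal V_1$ component is $o_P(1)$. Thus $\|K^{-1}\|+\|K^{-1}Q\|=o_P(1)$. By (4.1), the Schur complement is
$$S=V^TXV+(\text{a bounded deterministic matrix})+o_P(1).$$

Let $y_i=O(N^{-1/2})$ be the rows of $V$. The matrix $V^TXV$ is the sum of the independent terms $X_{ij}(y_iy_j^T+y_jy_i^T)$ over $i\le j$, halved when $i=j$. Its covariance is bounded. Along a further subsequence, the central limit theorem shows that $S$ converges to a Gaussian matrix.

The covariance of $V^TXV$ lies in the convex cone generated by the tensors $T\otimes T$, where $T=uv^T+vu^T$ and $\|T\|_{HS}=1$. These generators form a compact set, since $\|T\|_{HS}^2\ge2|u|^2|v|^2$, and they all have trace one. So the cone is closed. By Carathéodory's theorem, the limiting covariance is a finite sum of multiples of generators. Hence the limit is separable. $\square$

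## 5. The Largest Eigenvalues

The majority vote expels eigenvalues in both directions, so it cannot be used at the top of the spectrum. We use another mechanism. A weak random diagonal shifts the whole edge of a GOE matrix by a Gaussian variable, an effect known from [Jo, LS]. The next lemma shows that any fixed number of new rows can read this variable at once.

Let $\mathcal W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Let $x\in\mathbb R^n$ be standard Gaussian, and let $Y$ be $n\times k$ with i.i.d. $N(0,1/n)$ entries. Take all three independent, and put
$$\sigma=\frac1{\log n},\quad\beta=\sigma^3,\quad\varepsilon=\frac\sigma{\sqrt n},\quad\xi=\frac1{\sqrt n}\sum_ix_i,\quad C=\mathcal W+\sigma\operatorname{diag}(x).$$

**Lemma 5.1.** *There are deterministic numbers $z_0,g_0$, depending only on $n$, with the following property. For each fixed $s\in\mathbb R$, the point $z=z_0+\varepsilon s$ exceeds $\lambda_1(C)$ with probability tending to one, and*
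$$\beta\,Y^T(z-C)^{-1}Y=\big(\beta g_0+\varepsilon(\xi-s)\big)I_k+o_P(\varepsilon).$$

The proof is in Appendix A.

**Proposition 5.2.** *Let $B=B_0+\sum_{l=1}^L\xi_lB_l$ be a $k\times k$ symmetric Gaussian matrix with $\|\sum_{l\ge1}|B_l|\|<1$. There are separable matrices $H_n$ such that the $k$ largest eigenvalues of $(H_n-z_0)/\varepsilon$ converge in law to those of $B$. If $L=1$, and $B_0,B_1$ are diagonal with $B_1\ge0$, then we may take $H_n\in\mathcal G$.*

*Proof.* Split $B_l=B_l^+-B_l^-$ into its positive and negative parts. Put
$$J=\Big(I-\sum_{l\ge1}|B_l|\Big)^{-1/2},\qquad T_l^\pm=(B_l^\pm)^{1/2}J.$$
Then $\sum_{l,\pm}(T_l^\pm)^TT_l^\pm=J^2-I$.

For each $l$, take $C_l^\pm=\mathcal W_l^\pm\pm\sigma\operatorname{diag}(x^{(l)})$ and matrices $Y_l^\pm$ as above. All ingredients are independent, but the two signs share the vector $x^{(l)}$. Realize $\xi_l$ as $n^{-1/2}\sum_ix^{(l)}_i$.

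Let $H_n$ have the diagonal blocks $C_l^\pm$ and one further diagonal block
$$P=z_0I-\beta g_0(J^2-I)+\varepsilon JB_0J.$$
Couple $P$ to $C_l^\pm$ by $\sqrt\beta\,Y_l^\pm T_l^\pm$.

This matrix is separable. Entries of $\mathcal W_l^\pm$ and $Y_l^\pm$ multiply matrices of the required form. A coordinate of $x^{(l)}$ multiplies $\sigma(e_+e_+^T-e_-e_-^T)$ for two basis vectors $e_\pm$, and this equals $\sigma(uv^T+vu^T)$ with $u,v=(e_+\pm e_-)/\sqrt2$.

At $z=z_0+\varepsilon s$, Lemma 5.1 shows that the Schur complement of $H_n-z$ on the block $P$ is
$$\varepsilon J\big(B-s+o_P(1)\big)J.$$
The eliminated blocks are negative definite with probability tending to one. So the number of eigenvalues of $H_n$ above $z$ equals the number of positive eigenvalues of $B-s+o_P(1)$. Applying this on finite grids of $s$ proves the convergence.

In the last case of the statement, omit $C_1^-$. Then $P$ and $T_1^+$ are diagonal, so $H_n\in\mathcal G$. $\square$

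*Proof of Theorem 1.7.* For (ii), scale $B$ and apply Proposition 5.2. Then apply Proposition 4.1 with $W=I$.

For sufficiency in (i), approximate $\varphi$ pointwise by functions $\max_{a\le k}(b_a+c_ax)$ with $c_a\ge0$. After scaling, we may assume that $c_a<1$. Apply Proposition 5.2 to $B=\operatorname{diag}(b_a+c_a\xi)$, and remove the means by Lemma 2.4.

For necessity, let $\Phi$ be the normal distribution function and $\gamma$ the standard Gaussian measure. Ehrhard's inequality [Eh] states that, for convex sets $A,A'$ and $0\le t\le1$,
$$\Phi^{-1}\big(\gamma(tA+(1-t)A')\big)\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(A')).$$
Let $q_n$ be the quantile function of $(\lambda_1(H_n)-E_n)/\varepsilon_n$. This variable is a convex function of a standard Gaussian vector. Applying the inequality to its sublevel sets shows that $q_n\circ\Phi$ is convex. The $q_n$ converge to the limiting quantile function $q$ at its continuity points. Hence $\varphi=q\circ\Phi$ is convex and nondecreasing, and the limit is the law of $\varphi(\xi)$. $\square$

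## Appendix A. Proof of Lemma 5.1

Condition on the event $\max_i|x_i|\le2\sqrt{\log n}$, whose probability tends to one. The $x_i$ remain i.i.d. and symmetric, and $D=\sigma\operatorname{diag}(x)$ has norm $o(1)$. Define
$$\psi(\omega)=\tfrac1n\operatorname{Tr}(\omega-D)^{-1},\qquad F(\omega)=\omega+\psi(\omega),\qquad g(z)=\tfrac1n\operatorname{Tr}(z-C)^{-1}.$$
On $[1/2,2]$, the function $F$ converges to $\omega+1/\omega$ with two derivatives, uniformly in $x$. In particular $F''\asymp1$.

**Lemma A.1.** *Fix $x$, and let $\omega\in[3/4,3/2]$ satisfy $F'(\omega)\ge\beta/3$. Then $F(\omega)>\lambda_1(C)$ with probability tending to one, and $g(F(\omega))=\psi(\omega)+O_P(n^{-3/4})$, uniformly in $x$ and $\omega$.*

*Proof.* Put $C_t=D+\sqrt t\,\mathcal W$ and $\zeta_t=\omega+t\psi(\omega)$ for $0\le t\le1$.

We first bound $\lambda_1(C_t)$ by a standard Gaussian comparison; compare [CY]. The Sudakov–Fernique inequality [AT, Theorem 2.2.3] says that, of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected maximum. For unit vectors $u,v$, the variance of $u^T\mathcal Wu-v^T\mathcal Wv$ is at most $4|u-v|^2/n$. So for a standard Gaussian vector $h$ and any $\omega'>\|D\|$,
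$$\mathbb E\lambda_1(C_t)\le\mathbb E\max_{|u|=1}\big(u^TDu+2\sqrt{t/n}\,h^Tu\big)\le\omega'+\frac tn\,\mathbb E\,h^T(\omega'-D)^{-1}h=\omega'+t\psi(\omega').$$
Take $\omega'=\omega-c\beta$ with $c$ small. On $[\omega',\omega]$ we have $1+t\psi'\ge F'\ge\beta/6$. Gaussian concentration now gives
$$\mathbb P\big(\lambda_1(C_t)>\zeta_t-c'\beta^2\big)\le e^{-c''n\beta^4}.$$
Thus every $L^p$ norm of $\|(\zeta-C_t)^{-1}\|$ is $O(\beta^{-2})$ when $|\zeta-\zeta_t|\le n^{-1/2}$ and $\operatorname{Im}\zeta=1/n$.

We follow the characteristics of the Burgers equation, an idea going back to [Pa]. Let $g_t(\zeta)=\frac1n\operatorname{Tr}(\zeta-C_t)^{-1}$ and $u(t,\zeta)=\mathbb Eg_t(\zeta)$. In the region above, the Gaussian Poincaré inequality gives $\operatorname{Var}g_t=O(\beta^{-8}n^{-2})$. Gaussian integration by parts then yields
$$\partial_tu=-\mathbb E[g_t\,\partial_\zeta g_t]+n^{-2}\,\mathbb E\operatorname{Tr}(\zeta-C_t)^{-3}=-u\,\partial_\zeta u+O(n^{-0.9}).$$

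Solve $\dot\zeta=\operatorname{Re}u(t,\zeta)$ with $\zeta(0)=\omega+\mathrm i/n$. While the solution stays in the region, $\operatorname{Im}u=O(\beta^{-4}/n)$ and $\partial_\zeta u=O(\beta^{-4})$. Hence $\frac d{dt}u(t,\zeta(t))=O(n^{-0.9})$. It follows that
$$u(t,\zeta(t))=\psi(\omega)+O(n^{-0.9}),\qquad\zeta(t)=\zeta_t+O(n^{-0.9}),$$
so the solution never leaves the region. At $t=1$, use the variance bound and move from $\zeta(1)$ to $\zeta_1=F(\omega)$. This costs $O_P(\beta^{-4}n^{-0.9})$. $\square$

*Proof of Lemma 5.1.* Let $\omega_0$ be the solution of $\mathbb EF'(\omega_0)=\beta$ in $[1/2,2]$, so that $\omega_0\to1$. Put $z_0=\mathbb EF(\omega_0)$ and $g_0=z_0-\omega_0$. Expanding $(\omega_0-\sigma x_i)^{-1}$ and applying Chebyshev's inequality gives
$$F(\omega_0)=z_0+\varepsilon\xi+o_P(\varepsilon),\qquad F'(\omega_0)=\beta+O_P(\varepsilon).$$
Since $\varepsilon=o(\beta^2)$, the equation $F(\omega)=z=z_0+\varepsilon s$ has a solution
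$$\omega=\omega_0+(\varepsilon/\beta)(s-\xi+o_P(1)),\qquad\text{with }F'(\omega)=(1+o_P(1))\beta.$$
Lemma A.1 gives $z>\lambda_1(C)$, and
$$g(z)=z-\omega+O_P(n^{-3/4})=g_0+(\varepsilon/\beta)(\xi-s+o_P(1)).$$

Apply Lemma A.1 also at $\omega-c\beta$. This lowers $z$ by an amount of order $\beta^2$ and raises $g$ by $O_P(\beta)$. As $g$ is convex and decreasing above $\lambda_1(C)$,
$$\tfrac1n\operatorname{Tr}(z-C)^{-2}=-g'(z)=O_P(1/\beta).$$
Given $C$, the entries of $Y^T(z-C)^{-1}Y-g(z)I$ are therefore centered, with variance $O_P(1/(n\beta))$. This is negligible, because $1/(n\beta)=\sigma(\varepsilon/\beta)^2$. $\square$

## Appendix B. Proof of Theorem 1.3(ii)

We add a small GOE component and use equidistribution of eigenvectors to show that it has no effect. This strategy is due to Xu, Yang, Yau and Yin [XYYY]; see also [ER].

Write $E=E_N$, $d=d_N$, $\delta=N^{-1/3}$ and $\langle A\rangle=\frac1N\operatorname{Tr}A$. With $\mathcal W$ an independent GOE matrix of off-diagonal variance $1/N$, put
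$$H_t=\sqrt{(1-t)/d}\,X_\Gamma+\sqrt t\,\mathcal W,\qquad0\le t\le T=N^{-23/24}.$$
Let $G(z)=(H_t-z)^{-1}$, and let $S=(s_{ij})$ be the variance matrix of $H_t$. All estimates are uniform in $t$.

### B.1. The local law

The row sums of $S$ are $1+O(\delta)$, and any two vertices have at least $cN$ common neighbors. Hence $(S^2)_{ij}\ge c'/N$. Also, writing $\operatorname{osc}x=\max_{i,j}|x_i-x_j|$, there is a constant $\theta<1$ with
$$\operatorname{osc}(Sx)\le\theta\operatorname{osc}x+C\delta\|x\|_\infty.\tag{B.1}$$

Let $\mathbf m=(m_i)$ solve $-1/m_i=z+(S\mathbf m)_i$ in the upper half plane. Then
$$m_i-m_j=m_im_j\big((S\mathbf m)_i-(S\mathbf m)_j\big).$$
Fix $b>1$ with $b^2\theta<1$. As long as $\|\mathbf m\|_\infty\le b$, (B.1) gives $\operatorname{osc}\mathbf m=O(\delta)$. Therefore $(m_i-m_{sc})(m_i-1/m_{sc})=O(\delta)$.

The distance $|z^2-4|^{1/2}$ between these two roots decreases as $z$ descends a vertical line. By continuity from large $\operatorname{Im}z$, we get $m_i=m_{sc}+O(\sqrt\delta)$ everywhere, and the bound $\|\mathbf m\|_\infty\le b$ never fails. Away from $\pm2$ we get $m_i=m_{sc}+O(\delta)$.

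We use [AEK2, Corollary 1.8 and the paragraph after it]. It assumes that $s_{ij}\le C/N$, that a fixed power of $S$ has all entries at least $c'/N$, that $\mathbf m$ is bounded, and that the normalized entries have bounded moments. It concludes that, in the bulk, $G-\operatorname{diag}(\mathbf m)$ has entries $\prec(N\eta)^{-1/2}$ and weighted diagonal averages $\prec(N\eta)^{-1}$. Here $\eta=|\operatorname{Im}z|\ge N^{-1+\alpha}$ for any fixed $\alpha>0$. Thus, for $\operatorname{Re}z$ near $E$ and a bounded deterministic diagonal matrix $D$,
$$G_{ij}\prec1,\qquad\langle DG\rangle-m_{sc}\langle D\rangle\prec(N\eta)^{-1}+\delta.\tag{B.2}$$

By resolvent expansion, the entry bound persists if one entry of $H_t$ is changed by an amount $\prec N^{-1/2}$. By monotonicity of $\eta\operatorname{Im}G_{ii}$, it extends to all $\eta>0$ in the form $G_{ij}\prec1+(N\eta)^{-1}$. These bounds control the remainders when we use the Taylor formula
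$$\mathbb E[hf(h)]=\mathbb E[h^2]\,\mathbb E[f'(h)]+\text{remainder}$$
for an entry $h$. The remainder is of order $N^{-3/2}$ times the size of $f''$.

### B.2. Equidistribution of eigenvectors

Let $\eta_*=N^{-5/6}$, and let $P$ be the spectral projection of $H_t$ on $[E-\eta_*,E+\eta_*]$. We write $\|\cdot\|_p$ for Schatten norms.

**Lemma B.1.** *If $D$ is deterministic, real, diagonal and traceless, with $\|D\|\le1$, then $\mathbb E\|PDP\|_2^2\le N^{-1/6+o(1)}$.*

*Proof.* Let $G_a=G(z_a)$ and $\mu_a=m_{sc}(z_a)$, where $z_1,z_2\in E\pm\mathrm i[\eta_*,1]$. Let $\Theta$ be the supremum of $\mathbb E\langle|G_1|D|G_2|D\rangle$ over these points.

Put $L=G_1DG_2$ and $M=|G_1|^{1/2}D|G_2|^{1/2}$. The identity $|G|^2=|\operatorname{Im}G|/\eta$ gives $L_{ij}\prec1/\eta_*$ and $\|G_a\|_2^2\prec N/\eta_*$. By Hölder's inequality,
$$\|L\|_1\prec(N/\eta_*)^{1/2}\|M\|_2,\qquad\|L\|_2\le\|M\|_2/\eta_*,\qquad\mathbb E\|M\|_2^2\le N\Theta.\tag{B.3}$$

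Apply the Taylor formula to the identity $z_1L=H_tL-DG_2$. This gives
$$z_1\mathbb EL_{ii}=-\sum_js_{ij}\,\mathbb E\big[(G_1)_{jj}L_{ii}+(G_2)_{ii}L_{jj}+(G_1+G_2)_{ji}L_{ji}\big]+O\big(N^{-1/2+o(1)}/\eta_*\big).$$
Multiply by $w_i/N$, where $w$ is bounded and deterministic, and sum over $i$. In the first two terms, use the averaged bound in (B.2) and $\sum_i|L_{ii}|\le\|L\|_1$. In the third, use Cauchy–Schwarz. By (B.3) and $z_1+\mu_1=-1/\mu_1$,
$$\Big|\frac1N\sum_i(w-\mu_1\mu_2Sw)_i\,\mathbb EL_{ii}\Big|\le N^{o(1)}\Big(\frac\delta{\eta_*}+N^{-1/6}\sqrt{\Theta/\eta_*}\Big).\tag{B.4}$$

Let $S_0$ denote $S$ followed by subtraction of the mean. By (B.1), $S_0$ strictly contracts the oscillation of vectors of mean zero. Viewing $D$ as a vector, put $w=\sum_{k\ge0}(\mu_1\mu_2S_0)^kD$. Then $w$ is bounded and has mean zero, so $Sw$ has mean $O(\delta)$. Hence $w-\mu_1\mu_2Sw=D+O(\delta)$. The right side of (B.4) therefore also bounds $|\mathbb E\langle G_1DG_2D\rangle|$.

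As quadratic forms,
$$|G(E+\mathrm i\eta)|\le C\Big(I+\sum_{k\ge0,\ 2^k\eta\le1}\operatorname{Im}G(E+\mathrm i2^k\eta)\Big).\tag{B.5}$$
So $\Theta$ itself obeys the bound in (B.4), which forces $\Theta\le N^{1/2+o(1)}$. Finally, $\mathbb E\|PDP\|_2^2\le2N\eta_*^2\Theta$. $\square$

### B.3. Removing the GOE component

Fix a real $f\in C_c^\infty(\mathbb R)$, and let $\mathcal F=\exp\big(\mathrm i\operatorname{Tr}f(N(H_t-E))\big)$. The Helffer–Sjöstrand formula writes this trace as an integral of $\langle G(E+\zeta/N)\rangle$ over a compact set of $\zeta$. The weight vanishes to arbitrarily high order on the real axis. We may thus ignore fixed powers of $1/|\operatorname{Im}\zeta|$ in the bounds below.

Let $G,G'$ be resolvents at such points. For $i\ne j$,
$$\partial_{ij}\langle G\rangle=-\tfrac2N(G^2)_{ij},\qquad\partial_{ij}^2\langle G\rangle=\tfrac2N\big(2G_{ij}(G^2)_{ij}+G_{jj}(G^2)_{ii}+G_{ii}(G^2)_{jj}\big).$$
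The first three derivatives of $\mathcal F$ in any entry are $\prec1$. Let $\Gamma_{ij}$ denote the adjacency matrix. The Taylor formula gives
$$\frac d{dt}\mathbb E\mathcal F=\frac1{4N}\sum_{i,j}\Big(1-\frac Nd\Gamma_{ij}\Big)\mathbb E\,\partial_{ij}^2\mathcal F+O(N^{1/2+o(1)}).$$

Each row of coefficients has mean $O(\delta)$. Let $D_i$ be the bounded traceless diagonal matrix obtained by centering row $i$. Up to an error $N^{2/3+o(1)}$, it remains to bound the sums over $i$ of the expected absolute values of
$$N^{-1}(G^2)_{ii}\langle D_iG\rangle,\qquad N^{-2}(G^2D_iG)_{ii},\qquad N^{-3}(G^2D_iG'^2)_{ii}.\tag{B.6}$$

We claim that each is $\prec\|PD_iP\|+N^{-1/12}$. For the last two, this follows from
$$\|G\|\prec N,\qquad|Ge_i|^2\prec N,\qquad|(I-P)Ge_i|^2\le C\eta_*^{-1}\operatorname{Im}G_{ii}(E+\mathrm i\eta_*)\prec N^{5/6}.$$

For the first, note that $(G^2)_{ii}\prec N$, and put $z'=E+\mathrm iN^{-11/12}$. By (B.2), $\langle D_iG(z')\rangle\prec N^{-1/12}$. Splitting the spectrum according to $P$ gives
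$$|\langle D_i(G-G(z'))\rangle|\le\|PD_iP\|\,\big\langle|G|+|G(z')|\big\rangle+CN^{-11/12}\big\langle(I-P)(H_t-E)^{-2}\big\rangle.$$
By (B.2) and (B.5), these two averages are $\prec1$ and $\prec1/\eta_*$ respectively. This proves the claim.

Lemma B.1 now gives $|\frac d{dt}\mathbb E\mathcal F|\le N^{11/12+o(1)}$. So $\mathbb E\mathcal F$ changes by $o(1)$ between $t=0$ and $t=T$.

### B.4. Conclusion

We use [LSY, Theorem 2.2]. Let $V$ be deterministic with $\|V\|\le N^C$ and normalized Stieltjes transform $m_V$. Suppose that $c\le\operatorname{Im}m_V(z)\le C$ for $|\operatorname{Re}z|\le N^{-1/10}$ and $N^{-47/48}\le\operatorname{Im}z\le10$. That theorem states that the correlation functions of $V+\sqrt T\,\mathcal W$ at $0$, scaled by the free convolution density there, converge to the bulk correlation functions of the GOE. This implies convergence in law to $\mathrm{Sine}_1$, which is determined by its correlation functions.

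By (B.2), the hypothesis holds for $V=\sqrt{(1-T)/d}\,X_\Gamma-E$ with probability tending to one. It remains to identify the density. The Stieltjes transform of the free convolution at $\mathrm i\eta$ is the unique fixed point of $u\mapsto m_V(\mathrm i\eta+Tu)$ in the upper half plane. For $0<\eta\le T$, (B.2) shows that this map sends a small fixed disc about $m_{sc}(E+\mathrm i0)$ into an $o(1)$-neighborhood of its center. The density at $0$ is therefore $\rho(E)+o(1)$.

Hence $[N\rho(E)(H_T-E)]\Rightarrow\mathrm{Sine}_1$. By §B.3, the same holds for $H_0$. $\square$
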